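# The Price of One and Two Forks in Straggler Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job of $K$ parallel tasks can be protected from stragglers by replicating its unfinished tasks at prescribed forking times. We ask how much the server utilization cost must grow if only one or two forks are allowed. Each task has $N$ servers with i.i.d. execution times, and the mean completion time may not exceed that of a given schedule with any number of forks. In the worst case over execution time distributions, one fork loses a factor $\Theta(N^{(K-1)/(2K-1)})$ for each fixed $K\ge2$, and a factor $\Theta(\sqrt N)$ when $K$ is unrestricted. A second fork reduces the loss to $O(\log N)$ for every distribution and every $K$, and this order is attained when $K$ is unrestricted. For distributions with increasing failure rate, such as the shifted exponential, one fork already loses only $O(\log N)$.

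## I. Introduction

A parallel job ends when its slowest task ends, so a few slow servers can delay a large computation. Running several replicas of a task shortens the delay but consumes server time. A scheduler can limit this expense by starting with few replicas and adding more only for the tasks that remain unfinished. Each such addition is called a fork.

Badita, Parag and Aggarwal [1] studied schedules in which each of $K$ tasks receives its $N$ servers in batches at common forking times. For shifted exponential execution times, they computed the mean completion time and the mean utilization cost, and optimized the initial batch of a single-fork schedule. Their evidence on further forks is numerical and experimental. A second fork helped considerably in several settings, while in another setting multi-forking added little. They left the optimal use of multiple forks open.

We bound what additional forks can achieve in this model, over all execution time distributions. As in [1], we compare costs at a given mean completion time. Rounding the number of servers shows that $m$ forks lose at most a factor $N^{1/(m+1)}$. We prove that this estimate has the right order for one fork when $K$ is unrestricted. For two forks, the true order is $\log N$ instead of $N^{1/3}$. Thus the second fork can save a polynomial factor, whereas all later forks together save at most a logarithmic one.

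### A. Related Work

Wang, Joshi and Wornell [2] analyzed single-fork policies for large jobs. They noted that repeated forking can improve the tradeoff but complicates implementation. Their earlier paper [3] treats general vectors of start times for discrete distributions, reduces the single-task search to a finite set, and proposes heuristics. Aktaş and Soljanin [4] studied redundancy introduced after one delay. These works do not bound the loss from limiting the number of forks.

In two settings, repeated forking is known to be unnecessary. Joshi, Soljanin and Wornell [5] showed that starting all replicas at once is optimal when the survival function is log-convex. Kaler, He and Elnikety [6] showed that one randomized reissue time is optimal in a model of a single request, with a percentile objective and a budget on the number of reissues. Here the cost is running time and the objective is the mean of a maximum over tasks.

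Two ingredients of our proofs have earlier counterparts. Lemma 1 selects a time scale by comparing success probability with running time, as Luby, Sinclair and Zuckerman [7] do for restarts. The tower recurrence in Section VI-C is familiar from log-star parallel algorithms [8].

### B. Main contributions

All ratios below are worst cases over execution time distributions, within the class of schedules of [1]. Unless a tolerance is stated, the mean completion time may not increase.

1. One fork loses $\Theta(N^{(K-1)/(2K-1)})$ for each fixed $K\ge2$, and $\Theta(\sqrt N)$ for $K\ge\ln N$. A two-fork schedule and a three-point distribution witness these gaps. For $K=1$ the loss is $\Theta(\log N)$.
2. Two forks lose $O(\log N)$, with a constant independent of $K$ and the distribution. This order is attained for a suitable large $K$.
3. If the mean completion time may grow by a factor $1+\varepsilon$, where $0<\varepsilon\le1$, one fork loses $\Theta(\log N+\min\{1/\varepsilon,\sqrt N\})$ for the worst $K$.
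4. Among distributions with increasing failure rate, one fork loses $O(\log N)$ for every $K$.

### C. Organization

Section II gives the model, and Section III separates the cost analysis from the completion time analysis. Sections IV and V state the results for one and two forks. Section VI constructs the examples for the lower bounds, and Section VII concludes. The two longer upper bound proofs are in the appendices.

## II. System Model

There are $K$ tasks, each with its own $N$ servers. Execution times are i.i.d. with an arbitrary distribution $F$ on $(0,\infty)$. The cumulative hazard
$$G(x)=-\ln(1-F(x))\in[0,\infty]$$
is nondecreasing and right-continuous, and vanishes for $x\le0$.

A *schedule* is a sequence $0=s_1\le\dots\le s_N\le\infty$ shared by all tasks. Server $j$ of a task starts at time $s_j$ if the task is unfinished, and runs until some replica of that task finishes. The *forks* are the distinct values of $s_j$ in $(0,\infty)$. We impose no minimum spacing between them. We allow $s_j=\infty$, but the results also hold if all $N$ start times must be finite, as in [1].

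Let $S$ be the time at which all tasks have finished, and let $W$ be the server time used per task. Put
$$\nu(t)=\#\{j:s_j\le t\},\qquad H(t)=\sum_jG(t-s_j),\qquad \Phi(h)=1-(1-e^{-h})^K .$$
A task is unfinished at time $t$ with probability $e^{-H(t)}$. Hence
$$\mathbb ES=\int_0^\infty\Phi(H(t))\,dt,\qquad \mathbb EW=\int_0^\infty\nu(t)e^{-H(t)}\,dt. \tag{1}$$
In particular, $\mathbb ES\le K\,\mathbb EW$, and starting a server earlier never increases $\mathbb ES$.

**Problem 1.** Given $F$ and a *reference* schedule of finite cost, take the infimum of $\mathbb EW'/\mathbb EW$ over schedules with at most $m$ forks and $\mathbb ES'\le(1+\varepsilon)\mathbb ES$. Find the supremum $\rho_m(N,K,\varepsilon)$ of this quantity over $F$ and the reference.

We write $\rho_m(N,K)$ when $\varepsilon=0$. Throughout, $N$ exceeds a suitable absolute constant. Implied constants are absolute unless they carry the subscript $K$.

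## III. Analysis

We begin with the rounding estimate.

**Proposition 1.** For all $K$ and $m$, we have $\rho_m(N,K)\le N^{1/(m+1)}$.

*Proof.* Round $\nu(t)$ up to the next of the values $\lfloor N^{i/(m+1)}\rfloor$, $1\le i\le m+1$. The new schedule has at most $m$ forks and satisfies $\nu\le\nu'\le N^{1/(m+1)}\nu$. Thus $H'\ge H$, and (1) gives the result. ∎

### A. Single Task

The cost in (1) does not depend on $K$. We show that there is a time $\theta$ before which the cost is essentially linear in the start times, and after which all $N$ servers are affordable.

For $a\in[0,\theta]^N$, let $J(a)$ be the mean completion time of the job when server $j$ starts at $\theta-a_j$. We call $a_j$ the *advance* of server $j$, and $\|a\|=\sum_ja_j$ the *mass* of $a$.

**Lemma 1.** Let the reference have cost $w$, and put $M=8w$. There is a time $0\le\theta\le\min\{M,e^2\,\mathbb ES\}$ with the following properties.

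(i) The advances $a_j=(\theta-s_j)_+$ satisfy $\|a\|\le M$ and $J(a)\le\mathbb ES$.

(ii) Suppose that $a'\in[0,\theta]^N$ takes at most $m$ distinct values other than $\theta$. Then some schedule with at most $m$ forks and $N$ finite start times satisfies
$$\mathbb ES'\le J(a'),\qquad \mathbb EW'\le\|a'\|+O(w\ln N).$$

*Proof.* Put $A=2\ln N$ and $q=\lceil N/A\rceil$, and define
$$\tau=\inf\{x>0:G(x)\ge\max(x/M,A/N)\},\qquad\theta=\min(\tau,s_q),$$
where $\inf\emptyset=\infty$. Then
$$G(x)\le x/M+A/N\qquad(0\le x<\tau). \tag{2}$$

Let $\xi(t)=\sum_j(t-s_j)_+$. For $t<\theta$, fewer than $q$ servers have started, so $H(t)\le\xi(t)/M+1$. Also $w\ge\xi(t)e^{-H(t)}$. Since $8>e^2$, we cannot have $\xi(t)=M$ for any $t<\theta$. The function $\xi$ is continuous, with $\xi(0)=0$ and $\xi(t)\ge t$. Hence $\theta$ is finite and $\theta\le\xi(\theta)=\|a\|\le M$.

It follows that $H\le2$ before $\theta$, so $\mathbb ES\ge e^{-2}\theta$. Since $\theta-a_j\le s_j$, part (i) holds.

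For (ii), put $n_*=\max\{1,\lceil A/G(\tau)\rceil\}$ if $\tau<\infty$, and $n_*=1$ otherwise. By right-continuity, a finite $\tau$ satisfies its defining inequality. Thus $n_*\le N$ and $n_*\theta\le(A+1)M$. Start server $j$ at $\theta-a_j'$, and then move $n_*$ servers to time $0$. The resulting schedule has at most $m$ forks, satisfies $\mathbb ES'\le J(a')$, and has cost
$$\mathbb EW'\le\|a'\|+(A+1)M+N\int_\theta^\infty e^{-H'(t)}dt .$$
We split the integral at $\tau$, noting that $H'(\theta+x)\ge NG(x)$.

If $\theta<\tau$, then $\theta=s_q$. Consider the reference at a time $\theta+x\in[\theta,\tau)$. Servers with $a_j\le x$ contribute at most $NG(2x)$ to its hazard. There are fewer than $q$ other servers, and each has age below both $2a_j$ and $\tau$. By (2), they contribute at most $3$. Therefore
$$w\ge qe^{-3}\int_0^{\tau-\theta}e^{-NG(2x)}dx\ge\frac q{2e^3}\int_0^{\tau-\theta}e^{-NG(x)}dx ,$$
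which gives $N\int_\theta^\tau e^{-H'}\le2e^3Aw$.

If $\theta+x\ge\tau$, then $H'(\theta+x)\ge\max(A,NG(x))\ge(1-1/N)A+G(x)$. Consequently,
$$Ne^{-H'(\theta+x)}\le\min\{e^{-G(x)},Ne^{-NG(x)}\}=\min_{1\le k\le N}ke^{-kG(x)}\le\nu(x)e^{-H(x)} .$$
The equality holds because $ke^{-kG(x)}$ is unimodal in $k$. Integrating in $x$ gives $N\int_\tau^\infty e^{-H'}\le w$. ∎

### B. Parallel Tasks

Fix $M$. An *instance* is a pair $(\theta,a)$ with $0\le\theta\le M$, $a\in[0,\theta]^N$ and $\|a\|\le M$. An *$m$-fork substitute* is a vector $a'\in[0,\theta]^N$ with $J(a')\le J(a)$ and at most $m$ distinct values other than $\theta$.

By Lemma 1, a substitute of mass $O(RM)$ gives a cost ratio $O(R+\ln N)$. If $\theta=0$, then $a$ is its own substitute, so we assume $\theta>0$.

Call an instance *$\Delta$-separated* if $\theta>\Delta$ and every nonzero advance is at least $\Delta$.

**Lemma 2.** If every $\Delta$-separated instance has an $m$-fork substitute of mass at most $M'$, then every instance has one of mass at most $M'+2N\Delta$.

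*Proof.* If $\theta\le2\Delta$, give every server advance $\theta$. Otherwise put $\tilde\theta=\theta-\Delta$. Let $\tilde a_j=\min(a_j,\tilde\theta)$ if $a_j>\Delta$, and $\tilde a_j=0$ otherwise. The new instance is $\Delta$-separated and starts no server later than the old one. Adding $\Delta$ to every coordinate of its substitute gives a substitute for $(\theta,a)$. ∎

When working with advances, we measure time from $\theta$ and write
$$H_a(x)=\sum_jG(x+a_j),\qquad H_0(x)=NG(x),\qquad D_b(x)=G(x+b)-G(x).$$
The last expression is used only where $G(x)<\infty$. We have
$$H_0(x)\le H_a(x)\le H_0(x+\theta). \tag{3}$$
Since $J(0)\le\theta+\mathbb ES<\infty$, we can define the *gain*
$$\Gamma(a)=J(0)-J(a)=\int_{\mathbb R}[\Phi(H_0)-\Phi(H_a)]\,dx .$$
Adding the same amount to all advances increases the gain by exactly that amount.

We record some elementary facts about $\Phi$ and $f(h)=-\Phi'(h)=Ke^{-h}(1-e^{-h})^{K-1}$. The function $f$ is nondecreasing on $[0,\ln K]$, and
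$$f(h+y)\ge e^{-y}f(h)\qquad(h,y\ge0). \tag{4}$$
Using $\frac12\min(1,y)\le1-e^{-y}\le\min(1,y)$, we also have
$$1-\Phi(h)\le\exp(-Ke^{-h}),\qquad \tfrac12\min(1,Ke^{-h})\le\Phi(h)\le Ke^{-h}, \tag{5}$$
$$K2^{1-K}e^{-h}\min(1,h)^{K-1}\le f(h)\le Ke^{-h}\min(1,h)^{K-1}. \tag{6}$$
Finally, let $p:\mathbb R\to[0,1]$ be nonincreasing and equal to $1$ far to the left. For $b\ge0$, cancellation gives
$$\int_y^\infty[p(x)-p(x+b)]\,dx\le b\,p(y),\qquad \int_{-\infty}^y[p(x)-p(x+b)]\,dx=\int_y^{y+b}(1-p). \tag{7}$$

## IV. Optimal Single Forking

**Theorem 1.** Put $R=N^{(K-1)/(2K-1)}$. For every $K\ge2$,
$$R/44\le\rho_1(N,K)\le\min\{O_K(R),\sqrt N\}.$$
In particular, $\rho_1(N,K)=\Theta(\sqrt N)$ for $K\ge\ln N$. For one task, $\rho_1(N,1)=\Theta(\ln N)$.

*Proof.* Appendix A constructs a one-fork substitute of mass $O_K(RM)$ for every $K\ge1$. Lemma 1 and Proposition 1 then give the upper bounds. The lower bounds are proved in Section VI-A. If $K\ge\ln N$, then $R=N^{1/2-1/(4K-2)}\ge\sqrt{N/e}$. ∎

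The exponent is $1/3$ for two tasks, and $9/19$ for the value $K=10$ used in most experiments of [1]. The example behind Theorem 1 exploits very small differences in mean completion time. The next result determines how much of the gap survives a tolerance when $K$ is unrestricted.

**Theorem 2.** For $0<\varepsilon\le1$,
$$\sup_K\rho_1(N,K,\varepsilon)=\Theta\big(\ln N+\min\{1/\varepsilon,\sqrt N\}\big).$$

*Proof.* Take $(\theta,a)$ from Lemma 1. Replace every advance above $\varepsilon\theta/e^2$ by $\theta$, and every other advance by $0$. The new mass is at most $e^2M/\varepsilon$. No server is delayed by more than $\varepsilon\theta/e^2\le\varepsilon\,\mathbb ES$. Lemma 1 gives the bound $O(\ln N+1/\varepsilon)$, and Proposition 1 gives $\sqrt N$. The lower bounds are proved in Sections VI-A and VI-B. ∎

A polynomial gap cannot occur for the shifted exponential distribution, or for Weibull distributions of shape at least one.

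**Proposition 2.** Suppose that $F$ has increasing failure rate, meaning that $G$ is convex. For every $K$ and every reference, some schedule with at most one fork has $\mathbb ES'\le\mathbb ES$ and $\mathbb EW'=O(\ln N)\,\mathbb EW$.

*Proof.* By convexity,
$$G(x+a_j)\le(a_j/\theta)\,G(x+\theta)+(1-a_j/\theta)\,G(x).$$
Give advance $\theta$ to $\lceil\|a\|/\theta\rceil$ servers and advance $0$ to the rest. Summing over $j$ shows that the new hazard is at least $H_a$ everywhere. The mass is at most $2M$, so Lemma 1 applies. ∎

## V. Optimal Two-Forking

With a second fork, no assumption on the distribution is needed. Write $\ln^{(i)}$ for the $i$-fold iterated logarithm.

**Theorem 3.** For every $F$, every $K$ and every reference, some schedule with at most two forks satisfies
$$\mathbb ES'\le\mathbb ES,\qquad\mathbb EW'=O(\ln N)\,\mathbb EW .$$
Conversely, if $m\ge2$ and $\ln^{(m-1)}N$ is defined and positive, then
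$$\sup_K\rho_m(N,K)\ge\tfrac1{84}\ln^{(m-1)}N .$$
In particular, $\sup_K\rho_2(N,K)=\Theta(\ln N)$.

*Proof.* Appendix B constructs a two-fork substitute of mass $O(M\ln N)$, and Lemma 1 gives the upper bound. The lower bound is proved in Section VI-C. ∎

The construction has an initial batch that controls the cost, a final batch of all remaining servers, and one batch in between. The middle batch must replace advances at many different scales. As long as each scale adds little hazard, one sampled scale can be enlarged to outweigh all the others. Once some scale adds substantial hazard, enlarging it finishes the job with high probability. The proof shows that these two situations never both need a middle batch of their own.

## VI. Worst-Case Examples

### A. Single Forking with a Given Number of Tasks

Let $K\ge2$, $n=\lceil N^{K/(2K-1)}\rceil$ and $b=1/n$. For a large parameter $\gamma$, put $T=e^{(N-1/2)\gamma}$. Define a distribution on $\{b,1,T\}$ by
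$$G(x)=\begin{cases}0,&x<b,\\ 1/N,&b\le x<1,\\ \gamma,&1\le x<T,\\ \infty,&x\ge T.\end{cases}$$

The reference starts one server at time $0$, another $n-1$ at time $1-2b$, and the rest at time $1$. Its hazard is at least $n/N$ on $[1-b,1)$, and $\int_1^\infty e^{-H}\le e^{-\gamma}+e^{-\gamma/2}$. For sufficiently large $\gamma$, it therefore satisfies
$$\mathbb ES\le1-\frac b2\Big(\frac n{2N}\Big)^K,\qquad\mathbb EW\le4 .$$

Consider a schedule with at most one fork and $\mathbb ES'\le\mathbb ES$. It must use all $N$ servers, since otherwise $\mathbb ES'\ge Te^{-(N-1)\gamma}>1$. Before time $1$, its hazard is at most $1$.

If all servers start before $1-b$, then $\mathbb EW'\ge Nb/e\ge R/(2e)$. Otherwise, only the $n_0$ initial servers can finish before time $1$, so $\mathbb ES'\ge1-(n_0/N)^K$. This forces $n_0^K\ge n^{K-1}/2^{K+1}$, and hence $n_0\ge R/4$ and $\mathbb EW'\ge R/(4e)$. In both cases, the cost ratio is at least $R/(16e)>R/44$.

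For $K=1$, let the execution time equal $1$ or $T=2^N/N$, each with probability $1/2$. Starting servers at times $0,1,\dots,N-1$ gives $\mathbb ES\le3$ and $\mathbb EW\le5$.

Suppose that a schedule with at most one fork has $\mathbb ES'\le6$. Let it start $n_0$ servers initially and $k$ servers in total by time $T-1$. Then $6\ge T2^{-k}$, so $k\ge N/2$. The first unit of time after each batch gives
$$\mathbb EW'\ge\max\{n_0,k2^{-n_0}\}\ge\ln N .$$
Thus $\rho_1(N,1,\varepsilon)\ge(\ln N)/5$ for $0\le\varepsilon\le1$.

### B. Single Forking with a Tolerance

The remaining examples use so many tasks that the completion time is nearly deterministic. Choose an integer $2\le n\le\sqrt N$ and a number $0\le\delta\le(\ln N)/(2N)$. Put
$$b=1/n,\qquad\gamma=8\ln N,\qquad K=N^{8(N+n)-4},$$
$$G(x)=\delta\mathbf 1_{\{x\ge\delta\}}+\gamma\mathbf 1_{\{x\ge1\}}+\gamma\mathbf 1_{\{x\ge1+b\}}\quad(x<3),$$
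and let $G(x)=\infty$ for $x\ge3$. Every schedule incurs cost at most $2N^{-7}$ after time $1$.

**Lemma 3.** For a given schedule, let $d$ be the smaller of $2$ and the first time $t$ with $\nu(t)+\nu(t-b)\ge N+n$. Then $|\mathbb ES-1-d|\le3N^{-4}$. If $d<2$, then $\nu(d-b)\ge n$ and $\nu(d)\ge N/2$.

*Proof.* For $t<3$,
$$H(t)=\delta\nu(t-\delta)+\gamma[\nu(t-1)+\nu(t-1-b)].$$
Thus $H\le\ln K-3\ln N$ before time $1+d$, and $H\ge\ln K+4\ln N$ from then on. By (5), $\Phi(H(t))$ is within $N^{-4}$ of $\mathbf 1_{\{t<1+d\}}$, and both vanish from time $3$. The last assertion follows from $\nu(d-b)\le\nu(d)\le N$. ∎

Take $\delta=0$. The reference starts one server at time $0$, another $n-1$ at time $1-b$, and the rest at time $1$. It has $d\le1$ and cost at most $3$.

Suppose that $\varepsilon\le b/5$. By Lemma 3, a schedule with $\mathbb ES'\le(1+\varepsilon)\mathbb ES$ has $d'\le1+b/2$. It therefore starts at least $n$ servers by time $1-b/2$, and at least $N/2$ in total. With at most one fork, either it starts at least $n$ servers initially, or it starts at least $N/2$ by time $1-b/2$. No replica finishes before time $1$, so
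$$\mathbb EW'\ge\min\{n,Nb/4\}\ge n/4 .$$
Taking $n=\lfloor\min\{\sqrt N,1/(5\varepsilon)\}\rfloor$ completes the lower bound of Theorem 2. If this value is below $2$, the logarithmic bound of Section VI-A suffices.

### C. Multiple Forking

Use the same family with $n=\lceil N^{1/4}\rceil$ and $\delta=(\ln N)/(2N)$. Put
$$d_0=1-N^{-1/2},\qquad k=\lceil1/\delta\rceil,\qquad r=\lceil N/k\rceil\le\ln N .$$
The reference starts one server at time $0$ and raises the count to $n$ at time $d_0-b$. It then follows a ramp: for $i=1,\dots,r$, it raises the count to $\min(ik,N)$ at time $d_0-(r-i)\delta$. Thus $d\le d_0$.

The cost before the ramp is at most $2$. The $\delta$ time units after step $i$ cost at most $ik\delta e^{-(i-1)}$, and these terms sum to at most $3$. The interval from $d_0+\delta$ to $1$ costs at most $Ne^{-N\delta}N^{-1/2}=1$. Hence $\mathbb EW\le7$.

Consider a schedule with at most $m$ forks, $\mathbb ES'\le\mathbb ES$ and cost $w'$. We may assume that $w'<\ln N$. Lemma 3 gives $d'\le d_0+6N^{-4}\le1-\delta$. Before time $1$, its cost accrues at rate at least
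$$\nu'(t)e^{-\delta\nu'(t)}\ge\tfrac12\min\{\nu'(t),\sqrt N\},$$
where we used the unimodality of $xe^{-\delta x}$.

The initial batch has fewer than $n$ servers, since otherwise $w'\ge n/2$. Also $\nu'(d'-b)<\sqrt N$, since otherwise $w'\ge b\sqrt N/2$. By Lemma 3, at least one fork occurs by time $d'-b$. At most $m-1$ further forks must then raise the count to at least $N/2$ by time $d'$.

Put $y_0=\delta\nu'(d'-b)\le1$, and let $y_i$ be $\delta$ times the count after the $i$th of these further forks. During the next $\delta$ time units, the hazard is at most $y_{i-1}$. Therefore
$$y_i\le w'e^{y_{i-1}} .$$
Define $z_1=12w'$ and $z_{i+1}=e^{z_i}$. Then $4y_1\le z_1$, and induction gives $4y_{i+1}\le4w'e^{z_i/4}\le z_{i+1}$. The last $y_i$ is at least $(\ln N)/4$, so $z_{m-1}\ge\ln N$. Thus $12w'\ge\ln^{(m-1)}N$, which proves the lower bound of Theorem 3.

## VII. Conclusions and Future Work

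For the schedules of [1], compared at a given mean completion time, the second fork can reduce the cost by a factor of order $\sqrt N$. All further forks together reduce it by at most a factor of order $\log N$. Both orders are tight over all distributions and all numbers of tasks, and we determined the single-fork exponent for every fixed $K$.

These are worst-case statements for large $N$, and we have not optimized the constants. The examples use atomic distributions, and those of Sections VI-B and VI-C have $\ln K=\Theta(N\ln N)$. We have not determined the two-fork loss for fixed $K$. For $m\ge3$, a gap remains between $\ln^{(m-1)}N$ and $\ln N$. It would also be useful to know whether a constant number of forks has a similar guarantee for coded tasks.

## Appendix A: Proof of the Upper Bound in Theorem 1

In this appendix, $c$ and $C$ denote positive constants that depend only on $K$. Let $\kappa\ge4$ be a constant to be chosen at the end, and put
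$$L=\kappa N^{(K-1)/(2K-1)},\qquad\Delta=LM/N .$$
By Lemma 2, it suffices to find a one-fork substitute of mass $O(LM)$ for a $\Delta$-separated instance. Such an instance has at most $N/L$ nonzero advances. Sort the advances in decreasing order, and put $n=\lceil LM/\theta\rceil$.

If $n\ge N/L$, raise every nonzero advance to $\theta$. This gives mass at most $n\theta\le(L+1)M$. So assume that $n<N/L$. Let $a'$ give advance $\theta$ to $3n$ servers and advance $\Delta$ to the rest. Its mass is $O(LM)$, and we show that $J(a')\le J(a)$.

**A common baseline.** The baseline gives advance $\theta$ to $2n$ servers and advance $0$ to the rest. Its hazard is
$$B(x)=(N-2n)G(x)+2nG(x+\theta).$$
Let $U$ be the decrease in $J$ when its remaining servers receive advance $\Delta$. Let $V$ be the decrease when $n$ of them instead receive advance $\theta$. Then $a'$ improves on the baseline by at least $Q=\max(U,V)$.

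Put $D=\sum_{j>n}D_{a_j}$. This sum has at most $N/L$ nonzero terms, each with $a_j\le M/n\le\theta/L$. Wherever $B$ is finite, $H_a\le B-nD_\theta+D$. Hence $a$ improves on the baseline by at most
$$\mathcal E=\int_\Omega[\Phi(B)-\Phi(B+D)]\,dx,\qquad\Omega=\{B<\infty,\ D>nD_\theta\}.$$
It suffices to prove that $\mathcal E\le CQ/\kappa$.

**Lower bounds on $Q$.** Let $X$ be the first time at which $B\ge1$. For $x<X$, we have $2nG(x+\theta)<1$ and $NG(x)<2$. Define
$$h=\min\{1,NG(X)\},\qquad g=G(X+\theta/2)-G(X-),\qquad y=Ng/L .$$
Then $ng\le1/2$ and $NG(X-)\le2h$, so
$$(N/L)\,G(X+\theta/2)\le2h/L+y\le h+y . \tag{8}$$

Write $N'=N-2n\ge N/2$. By (4) and (7),
$$U\ge e^{-1}\int_{-\infty}^X[\Phi(N'G(x))-\Phi(N'G(x+\Delta))]\,dx\ge e^{-1}\Delta(1-e^{-N'G(X)})^K\ge c\Delta h^K .$$
On $[X-\theta/2,X)$, we have $B<1$ and $D_\theta\ge g$. Thus (4) gives $V\ge c\theta(ng)^K$. Since $ng\ge L\Delta y/\theta$ and $\Delta/\theta\ge L/N$,
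$$V\ge c\Delta y^KL^{2K-1}/N^{K-1}\ge c\Delta(\kappa y)^K .$$
We conclude that
$$h\le C(Q/\Delta)^{1/K},\qquad y\le(C/\kappa)(Q/\Delta)^{1/K}. \tag{9}$$

**Times before $X+\theta/4$.** At these times, (8) gives $D\le h+y$. We claim that every such $x\in\Omega$ satisfies
$$\min\{1,B(x)+D(x)\}\le5(h+y). \tag{10}$$
If $x<X$, then $B(x)+D(x)\le NG(x)+3D(x)\le5(h+y)$. If $x\ge X$, then $n<N/L$ and (8) give
$$1\le B(X)\le NG(X)+2nG(x)+2nD_\theta(x)\le NG(X)+4(h+y).$$
Whether $h=1$ or $h=NG(X)$, we obtain $1\le5(h+y)$. This proves (10).

Next, integrating each term of $D$ gives
$$\int_{-\infty}^{X+\theta/4}D\le M\,G(X+\theta/2)\le\Delta(2h/L+y).$$
By (6), (9) and (10), these times contribute at most
$$C(h+y)^{K-1}\Delta(2h/L+y)\le CQ/\kappa$$
to $\mathcal E$.

**Later times.** Put $x_i=X+i\theta/4$ and $I_i=[x_i,x_{i+1})$. Consider $i\ge1$ with $B(x_i)<\infty$, since the other intervals contribute nothing. Let $\delta_i=G(x_i+\theta/2)-G(x_i)$.

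We have $\int_{I_i}D\le M\delta_i$. Since $N/L\le N-2n$, we also have $B(x)+D(x)\le B(x+\theta/L)$. By (6) and (7), the contribution of $I_i$ to $\mathcal E$ is at most
$$K\int_{I_i}e^{-B}(1-e^{-D})\le Ke^{-B(x_i)}\min\Big\{M\delta_i,\frac\theta L\Big\}\le\frac{K\theta}Le^{-B(x_i)}\min\{1,n\delta_i\}.$$
On $I_{i-1}$, we have $1\le B\le B(x_i)$ and $D_\theta\ge\delta_i$. By (6), that interval contributes at least $c\theta e^{-B(x_i)}\min\{1,n\delta_i\}$ to $V$. Summing over $i$ bounds the remaining part of $\mathcal E$ by $CV/L\le CQ/\kappa$.

Thus $\mathcal E\le CQ/\kappa$, with $C$ independent of $\kappa$. Choosing $\kappa\ge C$ gives $J(a')\le J(a)$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 3

Put $\ell=\ln N$, $\Lambda=12\ell$ and $\Delta=40\Lambda M/N$. By Lemma 2, it suffices to find a two-fork substitute of mass $O(\Lambda M)$ for a $\Delta$-separated instance. We may assume that $a\ne0$. Put $\eta=\theta/N\le\Delta$.

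Let $\langle n,b\rangle$ denote the vector that gives advance $b$ to the first $\lceil n\rceil$ servers and advance $0$ to the rest. Its hazard is at least $H_0+nD_b$. Every value of $n$ used below is at most $40\Lambda M/\Delta=N$.

Let $\sigma$ be the first time at which $H_0\ge\ln K+\ell$. For $x<\sigma$, define the nonincreasing function
$$Y(x)=(\ln K-H_0(x))_++\ell .$$
A server with $a_j>0$ is *critical* at $x<\sigma$ if
$$(\Lambda M/a_j)\,D_{a_j}(x)\ge Y(x).$$
Since $\|a\|\le M$, the noncritical servers together satisfy
$$\sum_{j\text{ noncritical at }x}D_{a_j}(x)\le Y(x)/\Lambda . \tag{11}$$

Let $x_1$ be the first time at which some server is critical, or $\sigma$ if there is no such time. A first time exists by right-continuity, since no server is critical before $-\theta$. Put
$$g=\int_{-\infty}^{x_1}[\Phi(H_0)-\Phi(H_a)],\qquad r=\int_{x_1}^\sigma\Phi(H_0).$$
By (3), (5) and (7), the times after $\sigma$ contribute at most $\theta\Phi(H_0(\sigma))\le\eta$ to the gain. Thus
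$$\Gamma(a)\le g+r+\eta . \tag{12}$$

**Lemma 4.** For some $j$ with $a_j>0$, the vector $a^*=\langle6M/a_j,a_j\rangle$ gains at least $3g$ on $(-\infty,x_1)$. Its mass is at most $7M$.

*Proof.* Select server $j$ with probability $a_j/M$, and select no server with the remaining probability. Fix $x<x_1$. Let $Z=6MD_{a_j}(x)/a_j$ for the selected server, with $Z=0$ if there is none. Put
$$h=H_0(x),\qquad D=H_a(x)-h,\qquad\psi(y)=\Phi(h)-\Phi(h+y).$$
Then $\mathbb EZ=6D$ and $Z\le Y(x)/(2\ell)$.

If $v=\ln K-h\ge1$, then $Z\le(v+\ell)/(2\ell)\le v$. The function $\psi$ is convex on $[0,v]$ and vanishes at zero. Hence $\mathbb E\psi(Z)\ge\psi(6D)\ge6\psi(D)$.

If $v<1$, then $Z\le1$. Write $\psi(y)=\chi(1-e^{-y})$, where
$$\chi(z)=(1-e^{-h}+e^{-h}z)^K-(1-e^{-h})^K$$
is convex and increasing for $z\ge0$ and vanishes at zero. Then
$$\mathbb E\psi(Z)\ge\mathbb E\chi(Z/2)\ge\chi(3D)\ge3\chi(D)\ge3\psi(D).$$

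The selection probabilities do not depend on $x$. Integrating over $x<x_1$ and choosing the best server proves the lemma. ∎

We now distinguish four cases.

**Case 1: $\max(g,r)\le\eta$.** Give every server advance $3\eta$. By (12), this is a substitute, and its mass is $3\theta\le3M$.

**Case 2: $g\ge r$ and $g>\eta$.** Here $\Gamma(a)\le3g$, so $a^*$ is a substitute.

In the remaining cases, $r>\max(g,\eta)$. Put $u=\sigma-x_1\ge r$. The interval $I=[x_1,x_1+\eta]$ then lies before $\sigma$.

**Case 3: a server with advance $b\le\theta/5$ is critical at some $x'\in I$.** Since $b\ge\Delta$, we have $ND_b(x')\ge Y(x')$. Thus $\sigma\le x'+b$, and $u\le b+\eta\le2b$.

Let $H'$ and $\Gamma'$ be the hazard and the gain of $\langle2\Lambda M/b,4b\rangle$. For $x\in[x_1-u,x']$, we have $x'-x\le3b$, so $D_{4b}(x)\ge D_b(x')$. Hence
$$H'(x)\ge H_0(x)+2Y(x'). \tag{13}$$
Let $y_0$ be the first time in $[x_1-u,\infty)$ at which $H'\ge\ln K+\ell$. By (13), $y_0\le x'$. Since $\sigma-y_0\le2u\le\theta$, inequality (5) gives
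$$\Gamma'\ge\int_{y_0}^\sigma\Phi(H_0)-\eta . \tag{14}$$

If $y_0=x_1-u$, the integral is at least $2r$, because $\Phi(H_0)$ is nonincreasing. Then (12) gives $\Gamma(a)\le\Gamma'+2\eta$.

Otherwise, (13) and monotonicity give $H_0<\ln K-\ell$ before $y_0$. Put $y_1=\min(y_0,x_1)\ge y_0-\eta$. Before $y_1$, no server is critical and $Y\le2(\ln K-H_0)$. Hence (11) gives $H_a\le\ln K-\ell/2$, and (5) gives $1-\Phi(H_a)\le e^{-\sqrt N}\le1/N$. By (3) and (7), the gain of $a$ before $y_1$ is at most
$$\int_{-\infty}^{y_1}[\Phi(H_a(x-\theta))-\Phi(H_a(x))]\,dx=\int_{y_1-\theta}^{y_1}[1-\Phi(H_a)]\le\eta .$$
Its gain on $[y_1,y_0]$ is at most $\eta$, and so is its gain after $\sigma$. With (14), this yields $\Gamma(a)\le\Gamma'+4\eta$.

In either event, add $4\eta$ to every coordinate of $\langle2\Lambda M/b,4b\rangle$. This is allowed because $4b+4\eta\le\theta$ for $N\ge20$. The result takes at most two values, has gain at least $\Gamma(a)$, and has mass at most $(8\Lambda+5)M$.

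**Case 4: no server with advance at most $\theta/5$ is critical anywhere on $I$.** The server that is critical at $x_1$ has advance above $\theta/5$, so
$$D_\theta(x_1)\ge\frac{\theta Y(x_1)}{5\Lambda M}.$$
For $x\in I$, the inequalities $x<\sigma$ and $\theta>\Delta$ give
$$G(x)-G(x_1)\le\frac{Y(x_1)}N\le\frac{\theta Y(x_1)}{40\Lambda M}.$$
Consequently, $D_\theta(x)\ge\theta Y(x)/(10\Lambda M)$ throughout $I$.

Let $a'$ be the coordinatewise maximum of $a^*$ and $\langle35\Lambda M/\theta,\theta\rangle$, and let $H'$ be its hazard. It has mass $O(\Lambda M)$ and at most two values other than $\theta$. By Lemma 4, it gains at least as much as $a$ before $x_1$.

At most $5M/\theta$ servers of $a$ have advance above $\theta/5$. On $I$, inequality (11) and the bound on $D_\theta$ therefore give
$$H_a\le H_0+\frac{5M}\theta D_\theta+\frac Y\Lambda,\qquad H'\ge H_0+\frac{5M}\theta D_\theta+3Y .$$
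Thus $H'\ge\max(H_a,\ln K)+2\ell$ on $I$. By (5), $\Phi(H')\le2N^{-2}\Phi(H_a)$ there.

Put $x_2=x_1+\eta$. Using monotonicity and $\theta=N\eta$, we obtain
$$\int_{x_1}^{x_2+\theta}\Phi(H')\le\frac2{N^2}\Big[\int_I\Phi(H_a)+\theta\,\Phi(H_a(x_2))\Big]\le\frac{2(N+1)}{N^2}\int_I\Phi(H_a)\le\int_I\Phi(H_a).$$
Finally, (3) gives $H'(x+\theta)\ge H_a(x)$, so
$$\int_{x_2+\theta}^\infty\Phi(H')\le\int_{x_2}^\infty\Phi(H_a).$$
Hence $a'$ also gains at least as much as $a$ from $x_1$ onward, and it is a substitute. ∎

## References

[1] A. Badita, P. Parag, and V. Aggarwal, "Optimal server selection for straggler mitigation," arXiv:1911.05918, 2019.

[2] D. Wang, G. Joshi, and G. Wornell, "Efficient straggler replication in large-scale parallel computing," arXiv:1503.03128, 2015.

[3] D. Wang, G. Joshi, and G. Wornell, "Efficient task replication for fast response times in parallel computation," arXiv:1404.1328, 2014.

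[4] M. F. Aktaş and E. Soljanin, "Straggler mitigation at scale," arXiv:1906.10664, 2019.

[5] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," arXiv:1508.03599, 2015.

[6] T. Kaler, Y. He, and S. Elnikety, "Optimal reissue policies for reducing tail latency," in *Proc. ACM SPAA*, 2017.

[7] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, vol. 47, 1993.

[8] J. Gil, Y. Matias, and U. Vishkin, "Towards a theory of nearly constant time parallel algorithms," in *Proc. IEEE FOCS*, 1991.
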